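# Equality Constrained Indefinite Least Squares: Sharp Exponents for Perturbation Bounds and the Augmented System Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the Bojanczyk–Higham–Patel perturbation bound for the equality constrained indefinite least squares problem can be in terms of the condition number $\psi$. If the solution is nonzero and is not fixed by the constraints alone, the coefficient in the bound is at most $18\psi^4$, and the exponent 4 is sharp. For ordinary equality constrained least squares the sharp exponent is 2. Among all bounds that use the right-hand sides, solution, residual and multipliers only through their norms, the best exponent for the indefinite problem is 3. The cube also arises in computation. In binary arithmetic with rounding to nearest and unit roundoff $u$, we exhibit problems in four unknowns for which Gaussian elimination with partial pivoting on the augmented system has error of order $u\psi^3$, however the objective and the constraint block are scaled by powers of 2. Iterative refinement with working precision residuals, summed in the natural order, produces an error of the same order even when started from the correctly rounded solution. A modified residual removes this loss to first order.

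*AMS subject classification:* 65F20, 65F35, 65G50.

*Key words:* indefinite least squares, equality constraints, condition number, attainability, augmented system, iterative refinement, forward stability.

## 1 Introduction.

Let $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{s\times n}$ and $J=\operatorname{diag}(-I_q,I_p)$, where $m=p+q$. We study the equality constrained indefinite least squares problem

$$\text{ILSE}:\qquad \min_x\,(b-Ax)^TJ(b-Ax)\quad\text{subject to } Bx=d. \tag{1.1}$$

Bojanczyk, Higham, and Patel [4] show that it has a unique solution when

$$\operatorname{rank}(B)=s,\qquad A^TJA \text{ is positive definite on } \operatorname{null}(B). \tag{1.2}$$

Throughout we assume (1.2), $s<n$ and $x\ne0$. Unmarked norms are 2-norms, and terms involving $B$ are omitted when $s=0$. With $r=b-Ax$ and $g=Jr$, the solution and the Lagrange multipliers $\lambda$ satisfy the augmented system

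$$Mz:=\begin{bmatrix}0&0&B\\0&J&A\\B^T&A^T&0\end{bmatrix}\begin{bmatrix}\lambda\\ g\\ x\end{bmatrix}=\begin{bmatrix}d\\ b\\0\end{bmatrix}=:f. \tag{1.3}$$

Let the columns of $N$ be a basis for $\operatorname{null}(B)$, and put

$$G=N(N^TA^TJAN)^{-1}N^T,\qquad Y=GA^TJ,\qquad X=(I-YA)B^+ .$$

The derivatives of $x$ with respect to $d$ and $b$ are $X$ and $Y$. Those with respect to $B$ and $A$ are the maps

$$\mathcal L_B(E)=GE^T\lambda-XEx,\qquad \mathcal L_A(E)=GE^TJr-YEx,$$

whose operator norms we take with the Frobenius norm on $E$.

Suppose that each of $A,B,b,d$ undergoes a relative perturbation of size at most $\epsilon$, measured in the Frobenius norm. Two bounds on $\|\Delta x\|/\|x\|$ are derived in [4]. They are $\psi\epsilon+O(\epsilon^2)$ and $\beta\epsilon+O(\epsilon^2)$, where

$$\psi\|x\|=\|X\|\|d\|+\|Y\|\|b\|+\|\mathcal L_B\|\|B\|_F+\|\mathcal L_A\|\|A\|_F, \tag{1.4}$$

$$\begin{aligned}\beta\|x\|={}&\|X\|(\|d\|+\|B\|_F\|x\|)+\|Y\|(\|b\|+\|A\|_F\|x\|)\\&+\|G\|\big(\|B\|_F\|AX\|\|r\|+\|A\|_F\|r\|\big).\end{aligned} \tag{1.5}$$

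The first is attainable to within a factor 4, so we call $\psi$ the condition number. The second is easily estimated from a factorization, and it extends the bounds of Cox and Higham [6] for $q=0$ and of [5] for $s=0$. How nearly it can be attained is left open in [4].

The closest earlier result is due to Grcar [8]. For the unconstrained problem he showed that the two terms of $\mathcal L_A$ can cancel, and his example [8, Sec. 4.3] has $\psi\sim\sqrt6\,\alpha^{-1}$ and $\beta\sim\alpha^{-2}$ as a parameter $\alpha$ tends to 0. Exact condition numbers are given by Malyshev [11] for $q=0$, and in compact form by Wang, Li, and Yang [13] for (1.1). We know of no previous upper bound for $\beta$ in terms of $\psi$ beyond the case $q=s=0$, and of no example with more than quadratic growth.

To describe how far (1.5) can be improved, call $\Phi$ a *norm-based bound* if it is a function of

$$J,\ A,\ B,\ \|b\|,\ \|d\|,\ \|x\|,\ \|r\|,\ \|\lambda\|$$

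such that $\Phi\ge\psi$ for every problem. Its dependence on the matrices is unrestricted. One example is $\beta$. Another, which we denote by $\phi$, results from replacing $\|AX\|\|r\|$ by $\|\lambda\|$ in (1.5). Since $BX=I$, we have $\lambda=-(AX)^TJr$, and so $\psi\le\phi\le\beta$.

**THEOREM 1.1.**

(a) *Every problem satisfies $\beta\le18\psi^4$ and $\phi\le12\psi^3$. If $q=0$ or $s=0$ then $\beta\le6\psi^2$.*

(b) *Each of these exponents is attained, up to a constant factor, by a family of problems of fixed dimensions with $\psi\to\infty$.*

(c) *There is a family of fixed dimensions with $\psi\to\infty$ on which every norm-based bound is at least a constant multiple of $\psi^3$. For $q=0$ the same holds with $\psi^2$.*

The gap between $\phi$ and $\psi$ has numerical consequences. A method is forward stable if its relative error is bounded by $u\psi$ times a function of the dimensions. In the experiments of [4], solving (1.3) by Gaussian elimination with partial pivoting (GEPP) gave errors below $u\psi$. For standard least squares, scaling and iterative refinement of the augmented system are well-established routes to accuracy [1], [2], and refinement is also used with constraints [3], [7]. On the other hand, a small backward error for a saddle point system need not imply a small structured one [12]. We prove that neither GEPP nor fixed precision refinement is forward stable for (1.1). Their errors can be of order $u\psi^3$, and of order $u\psi^2$ when $J=I$. These are worst-case results and say nothing about typical data.

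Section 2 contains the upper bounds. Section 3 constructs the examples and completes the proof of Theorem 1.1. In Section 4 we follow GEPP and iterative refinement through these examples in floating point arithmetic, and show that the exponent 3 is the worst possible for a backward stable solver applied to normalized data. Section 5 gives the modified residual.

## 2 Perturbation theory.

We first confirm that (1.5) is the coefficient in [4, (2.8)]. That bound is written in terms of a factorization

$$HAQ=\begin{bmatrix}L_{11}&0\\L_{21}&L_{22}\end{bmatrix},\qquad BQ=[\,K\ \ 0\,],$$

with $H^TJH=J$ and $Q=[\,Q_1\ Q_2\,]$ orthogonal. If $H_2$ comprises the last $n-s$ rows of $H$, then

$$X=Q\begin{bmatrix}I\\-L_{22}^{-1}L_{21}\end{bmatrix}K^{-1},\qquad Y=Q_2L_{22}^{-1}H_2,\qquad G=Q_2L_{22}^{-1}L_{22}^{-T}Q_2^T .$$

Moreover $K^{-T}[\,L_{11}^T\ \ 0\,]JH=(HAX)^TJH=(AX)^TJ$. The two expressions therefore agree term by term.

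We will use the relations $BG=0$, $BX=I$ and $YAw=w$ for $w\in\operatorname{null}(B)$, together with

$$M^{-1}=\begin{bmatrix}(AB^+)^TJAX&-(JAX)^T&X^T\\-JAX&J(I-AY)&Y^T\\X&Y&-G\end{bmatrix}. \tag{2.1}$$

Multiplying any one of the pairs $(A,b)$, $(B,d)$, $(b,d)$ by a positive scalar leaves $\psi$, $\phi$ and $\beta$ unchanged. In this section we therefore normalize so that

$$\|A\|_F=\|B\|_F=\|x\|=1. \tag{2.2}$$

Write $\rho=\|r\|$ and $\kappa=\|B\|_F\|B^+\|$, with $\kappa=0$ if $s=0$. The following lemma identifies four quantities that $\psi$ controls in spite of any cancellation.

**LEMMA 2.1.** *Under (2.2) we have $\psi\ge1$ and*

$$\kappa\le\psi,\qquad \|w\|\le\psi\|Aw\|\ \ \text{for } w\in\operatorname{null}(B),\qquad \rho\|Y\|\le2\psi,\qquad \|AY\|\le3\psi .$$

PROOF. For any $y$ we have $B\mathcal L_B(yx^T)=-y$, so $\|\mathcal L_B(yx^T)\|\ge\|B^+y\|$. Thus $\kappa\le\|\mathcal L_B\|\le\psi$.

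If $Bw=0$ then $(Aw)^TJr=0$ by (1.3), and hence $\mathcal L_A(Awx^T)=-w$. This gives the second inequality, which implies $\psi\ge1$.

The adjoint of $\mathcal L_A$ maps $v$ to $J(rw^T-Awx^T)$, where $w=Gv$. As in the formulae of [13], we separate the direction of $x$ by writing $w=\alpha x+w_\perp$ with $x^Tw_\perp=0$. Then

$$\|Aw-\alpha r\|^2+\rho^2\|w_\perp\|^2\le\ell^2\|v\|^2,\qquad \ell:=\|\mathcal L_A\|. \tag{2.3}$$

If $\rho\le2\|b\|$, the third inequality follows from $\|Y\|\|b\|\le\psi$. Otherwise $2\|b\|<\rho\le\|b\|+1$, so $\|b\|<1$ and $\rho<2$. Choose a unit vector $v$ with $\|Aw\|=\|Y^Tv\|=\|Y\|$. Since $Ax=b-r$,

$$2Aw=(Aw-\alpha r)+\alpha b+Aw_\perp .$$

By (2.3), $|\alpha|\rho\le\|Y\|+\ell$. Taking norms and multiplying by $\rho$, we obtain

$$2\rho\|Y\|\le\rho\ell+(\|Y\|+\ell)\|b\|+\ell\le4\ell+\|Y\|\|b\|\le4\psi .$$

Finally, let $v=A^TJy$ with $\|y\|=1$. Then $\|v\|\le1$ and $w=Yy$, so (2.3) gives $\|AYy\|\le\ell+|\alpha|\rho\le\ell+\|Y\|\rho\le3\psi$. □

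**THEOREM 2.2.** *Under (2.2),*

$$\phi\le6(1+\kappa)\psi^2\le12\psi^3,\qquad \beta\le6\psi^2+12\kappa\psi^3\le18\psi^4,\qquad \|M^{-1}\|\le12\psi^3 .$$

*If $q=0$ then $\beta\le6\psi^2$ and $\|M^{-1}\|\le4\psi^2$.*

PROOF. The ranges of $Y$ and $G$ lie in $\operatorname{null}(B)$, and $\|AG\|=\|Y\|$. Lemma 2.1 therefore yields

$$\|Y\|\le3\psi^2,\qquad \|G\|\le\psi\|Y\|\le3\psi^3,\qquad \rho\|G\|\le2\psi^2. \tag{2.4}$$

From $X=(I-YA)B^+$, $AX=(I-AY)AB^+$ and $\lambda=-(AB^+)^TJr$ we get

$$\|X\|\le(1+\|Y\|)\kappa\le4\kappa\psi^2,\qquad \|AX\|\le4\kappa\psi,\qquad \|\lambda\|\le\kappa\rho. \tag{2.5}$$

Insert these estimates into the definitions of $\phi$ and $\beta$, and use $\|X\|\|d\|+\|Y\|\|b\|\le\psi$. This gives the first two bounds. Every block of (2.1) has norm at most $4\psi^3$, which gives the third.

If $q=0$ then $Aw$ is orthogonal to $r$ in (2.3), whose left-hand side becomes $\|Aw\|^2+\rho^2\|w\|^2$. Hence $\|Y\|\le\psi$ and $\rho\|G\|\le\psi$. Also $AY$ is an orthogonal projector. It follows that $\|AX\|\le\psi$, $\|X\|\le2\psi^2$ and $\|G\|\le\psi^2$. Thus

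$$\beta\le\psi+2\psi^2+\psi+\psi(\psi+1)\le6\psi^2 .$$

The norms of the blocks in each block row of the symmetric matrix (2.1) now sum to at most $4\psi^2$. □

This proves Theorem 1.1(a). It also tells us when a perturbed problem remains well posed, which has to be assumed in the analysis of [4].

**COROLLARY 2.3.** *Conditions (1.2) persist under all perturbations with $\|\Delta A\|_F\le\epsilon\|A\|_F$ and $\|\Delta B\|_F\le\epsilon\|B\|_F$, provided that $\epsilon\le1/(17\psi^3)$.*

PROOF. Assume (2.2) and move along the segment from the original to the perturbed data. The matrix $M$ changes by at most $\sqrt2\,\epsilon<1/\|M^{-1}\|$, so it stays nonsingular.

Suppose that (1.2) fails somewhere, and consider the first such point. If $B$ is rank deficient there, then $M$ is singular. If not, $A^TJA$ is positive semidefinite but not definite on $\operatorname{null}(B)$. Then $A^TJAw=B^T\mu$ for some $\mu$ and some nonzero $w\in\operatorname{null}(B)$, and $(\mu,-JAw,w)$ is a null vector of $M$. Both cases are impossible. □

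## 3 Extremal problems.

Let $0<\sigma\le2^{-10}$ and $0\le\tau\le\sigma^3/4$. For $k\in\{2,3\}$ define the problem $P_k(\sigma,\tau)$ by

$$B=\begin{bmatrix}1&\tau&-1&0\\1&0&-1&\sigma\\2&-2&0&0\end{bmatrix},\qquad d=0,\qquad A=[\,0\ \ 0\ \ a\ \ c\,]\in\mathbb R^{2\times4},$$

with the remaining data as follows.

| | $J$ | $a^T$ | $c^T$ | $b^T$ |
|---|---|---|---|---|
| $k=3$ | $\operatorname{diag}(-1,1)$ | $(\sigma-\sigma^2,\ \sigma+\sigma^2)$ | $(-1,\ 1)$ | $(2\sigma,\ 2\sigma)$ |
| $k=2$ | $I_2$ | $(\sigma,\ \sigma)$ | $(0,\ 1)$ | $(0,\ 2\sigma)$ |

For $k=3$ the pair $(a,b)$ is a scaled form of Grcar's one-column example [8, Sec. 3.2]. The new ingredient is its coupling, through $c$, to a pair of nearly dependent constraints. In both cases

$$a^TJa=a^TJb=2(k-1)\sigma^k,\qquad c^TJb=2c^TJa=2(k-1)\sigma,\qquad c^TJc=3-k .$$

Consequently

$$\frac{(a+t'c)^TJb}{(a+t'c)^TJ(a+tc)}=\frac{2\sigma^k+2\sigma t'}{2\sigma^k+\sigma(t+t')+(3-k)tt'}. \tag{3.1}$$

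This identity explains the construction. The quotient will be the solution component $x_3$, with $t$ determined by the block $B$ of (1.3) and $t'$ by the block $B^T$. To first order it equals $1+(t'-t)/(2\sigma^{k-1})$. A perturbation of the data moves $t$ and $t'$ together, whereas rounding errors need not.

In this section the constants implied by $O(\cdot)$ are absolute. Put

$$\theta=\frac{\tau}{1+\tau},\qquad t=\frac\theta\sigma,\qquad w=(1-\theta,\ 1-\theta,\ 1,\ t)^T .$$

**LEMMA 3.1.** *The problem $P_k(\sigma,\tau)$ satisfies (1.2). Its solution is $x=x_3w$, where $x_3=1$ if $k=3$ and $1-\sigma^2\le x_3\le1$ if $k=2$. Its condition number satisfies*

$$1/\sigma\le\psi\le13/\sigma .$$

*Moreover, there is an absolute constant $\epsilon_0>0$ such that relative perturbations of the data of size $\epsilon\le\epsilon_0\sigma^3$ preserve (1.2) and change $x$ by $O(\epsilon/\sigma)$.*

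PROOF. Let $B_0$ be $B$ without its third column. The solution of $B_0v=h$ is

$$v_1=\frac{h_1+\tau h_3/2}{1+\tau},\qquad v_2=\frac{h_1-h_3/2}{1+\tau},\qquad v_3=\frac{h_2-v_1}{\sigma},$$

so $\|B_0^{-1}\|\le1.5/\sigma$. The null space of $B$ is spanned by $w$. Let $y=Aw=a+tc$, where $0\le t\le\sigma^2/4$. Then $y^TJy\ge2(k-1)\sigma^k$, so (1.2) holds, and

$$x=F(y,b)\,w,\qquad F(y,b)=\frac{y^TJb}{y^TJy}.$$

By (3.1), $F(a+tc,b)$ equals 1 if $k=3$, and equals $1-t^2/(2\sigma^2+2\sigma t+t^2)$ if $k=2$. This gives the statements about $x_3$ and the first of the estimates

$$\Big|\frac{d}{dt}F(a+tc,b)\Big|\le\frac14,\qquad \|\nabla_yF\|\le\frac1\sigma,\qquad \|\nabla_bF\|\|b\|\le\frac2\sigma. \tag{3.2}$$

For the second, note that $F(y,b)=2\sigma/(y_1+y_2)$ when $k=3$, while $\|\nabla_yF\|=\|b\|/\|y\|^2$ when $k=2$. The third follows from $\nabla_bF=Jy/(y^TJy)$, $\|y\|\le1.5\sigma$ and $\|b\|\le3\sigma$.

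When $B$ is perturbed we keep $w_3=1$. To first order, $\|\Delta w\|\le\|B_0^{-1}\|\|\Delta B\|_F\|w\|$. Since the first two columns of $A$ vanish, the only effect on $y$ is to replace $t$ by $t+\Delta w_4$. We have $\|w\|\le1.75$, $\|A\|_F\le1.5$ and $\|B\|_F\le3.5$. Adding the contributions of $b$, $A$ and $B$ to (1.4) gives

$$\psi\le\frac1{x_3\sigma}\Big(2+1.75\cdot1.5+\big(1+\tfrac{1.75}{4}\big)\cdot1.5\cdot3.5\Big)\le\frac{13}\sigma .$$

The difference of the first two rows of $B$ has norm at most $\sqrt2\,\sigma$. Hence $\|B^+\|\ge1/\sigma$, and $\psi\ge\kappa\ge1/\sigma$ by Lemma 2.1.

Now consider a finite perturbation with $\epsilon\le\epsilon_0\sigma^3$ and $\epsilon_0$ small. It leaves $d=0$ and $B_0$ nonsingular. It changes $w$, and thus $t$, by $O(\epsilon/\sigma)$, so $|t|\le\sigma^2/2$ afterwards. It then adds a vector of norm $O(\epsilon)$ to $y$ and one of norm $O(\epsilon\sigma)$ to $b$. Make these three changes in that order. Throughout, $y^TJy\ge\sigma^k$, and the formulae above show that the relevant estimate in (3.2) holds up to an absolute factor at each stage. Each stage therefore changes $F$ by $O(\epsilon/\sigma)$. □

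**THEOREM 3.2.** *The problem $P_k(\sigma,0)$ has $\phi\ge\sigma^{-k}\ge(\psi/13)^k$. The problem $P_3(\sigma,0)$ has $\beta\ge\sigma^{-4}\ge(\psi/13)^4$, and for it (1.2) is destroyed by a relative perturbation of $B$ of size at most $(13/\psi)^3$.*

PROOF. For $\tau=0$ we have $x=w=(1,1,1,0)^T$ and $r=b-a$. Let $e_i$ denote the $i$th unit vector. Since $Be_4=\sigma e_2$ and $I-YA$ annihilates $\operatorname{null}(B)$, we have $Xe_2=(I-YA)e_4/\sigma$. Thus

$$G=\frac{ww^T}{2(k-1)\sigma^k},\qquad \lambda=(k-1)(1,-1,0)^T,\qquad Xe_2=\frac{e_4}{\sigma}-\frac{w}{2\sigma^k}. \tag{3.3}$$

As $\|B\|_F\ge2\|x\|$, it follows that $\phi\ge2\|G\|\|\lambda\|=3\sqrt2\,\sigma^{-k}$.

For $k=3$, the component of $AXe_2=c/\sigma-a/(2\sigma^3)$ along $(1,1)^T$ has norm $1/(\sqrt2\,\sigma^2)$, and $\|r\|\ge\sqrt2\,\sigma$. Hence

$$\beta\ge2\|G\|\|AX\|\|r\|\ge\tfrac32\sigma^{-4}.$$

Finally, change the $(1,2)$ entry of $B$ to $-\sigma^3/(1+\sigma^3)$. Then $t=-\sigma^2$ and $Aw=\sigma(1,1)^T$, so $w^TA^TJAw=0$. □

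Together with Grcar's example for $s=0$, this proves Theorem 1.1(b). It shows too that the exponent in Corollary 2.3 is sharp. Part (c) follows from the next result, because a norm-based bound takes the same value on both of the problems described there.

**THEOREM 3.3.** *For $k\in\{2,3\}$ and $0<\sigma\le2^{-10}$ there are two problems with $m=s=3$, $n=5$ and $q=k-2$ that share $J,A,B,\|b\|,\|d\|,\|x\|,\|r\|$ and $\|\lambda\|$. The first has condition number between $1/\sigma$ and $O(1/\sigma)$. The second has condition number at least $\sigma^{-k}$.*

PROOF. Extend $P_k(\sigma,0)$ by setting $A'=\operatorname{diag}(A,1)$, $B'=[\,B\ \ 0\,]$, $J'=\operatorname{diag}(J,1)$ and $d=0$. Then $G'=\operatorname{diag}(G,1)$, $Y'=\operatorname{diag}(Y,1)$, and $X'$ is $X$ with a zero row appended.

The first problem has right-hand side $(b,0)$. Its solution is $(w,0)$, its residual is $(r,0)$ and its multiplier is $\lambda$. The first four components of $\mathcal L_{A'}(E)$ and $\mathcal L_{B'}(E)$ are $\mathcal L_A$ and $\mathcal L_B$ applied to the leading block of $E$. The fifth components are $O(\|E\|_F)$, since $w$, $r$ and $\lambda$ are bounded. The condition number is therefore $O(1/\sigma)$, and it is at least $\kappa\ge1/\sigma$.

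For the second problem take the right-hand side

$$b''=(\zeta a-r,\ \xi),\qquad \zeta=(1-\xi^2/3)^{1/2}.$$

By (1.3), the solution is $(\zeta w,\xi)$, the residual is $(-r,0)$ and the multiplier is $-\lambda$. These have the same norms as before. At $\xi=0$ we have $\|b''\|=\|a-r\|\le\|a+r\|=\|b\|$, because $a^Tr\ge0$. At $\xi=3\sigma$ we have $\|b''\|>\|b\|$. Choose $\xi\in[0,3\sigma]$ with $\|b''\|=\|b\|$.

For $E=e_2[\,w^T\ \ 0\,]$, (3.3) shows that the first four components of $\mathcal L_{B'}(E)$ are now

$$(k-1)Gw-3\zeta Xe_2=\frac{3(1+\zeta)}{2\sigma^k}\,w-\frac{3\zeta}\sigma\,e_4 .$$

Since $w$ is orthogonal to $e_4$ and $\|E\|_F=\|w\|$, we obtain $\|\mathcal L_{B'}\|\ge\frac32\sigma^{-k}$. The claim follows from (1.4). □

## 4 The augmented system method.

We begin with what can be guaranteed for any normwise backward stable solver of (1.3).

**THEOREM 4.1.** *Let $\|A\|_F=\|B\|_F=1$, and let $(M+E)\widehat z=f$ with $\|E\|\le\epsilon\le1/(24\psi^3)$. Then the last block $\widehat x$ of $\widehat z$ satisfies*

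$$\|\widehat x-x\|/\|x\|\le56\,\epsilon\psi^3 .$$

PROOF. We may take $\|x\|=1$. By (2.1), $\widehat x-x=-[\,X\ \ Y\ \ {-G}\,]E\widehat z$. Theorem 2.2 and (2.5) give $\|\widehat z\|\le2\|z\|\le2(1+2\psi\rho)$. Since $YA$ is the identity on $\operatorname{null}(B)$, we have $\|Y\|\ge1$. Hence $\|X\|+\|Y\|+\|G\|\le4\psi\|Y\|$ by (2.4) and (2.5). Therefore

$$\|\widehat x-x\|\le8\epsilon\psi\big(\|Y\|+2\psi\rho\|Y\|\big)\le8\epsilon\psi(3\psi^2+4\psi^2).\qquad\square$$

We now show that errors of this order occur. We use binary floating point arithmetic with rounding to nearest and unit roundoff $u$, and assume no overflow or underflow. For the rest of this section

$$\sigma\le2^{-10}\text{ is a power of }2,\qquad u\le\sigma^3,\qquad \tau=u/4,\qquad \omega:=\tau/\sigma^k\le1/4. \tag{4.1}$$

The data of $P_k(\sigma,\tau)$ are then floating point numbers. If $u/\sigma^3$ is small enough, Lemma 3.1 shows that a backward stable or mixed forward–backward stable method has error $O(u/\sigma)$ on this problem. The GQR-Cholesky method is of the latter kind [4, Thm. 3.1].

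### 4.1 Error analysis of Gaussian elimination.

By GEPP we mean the usual algorithm, with the updates performed one elimination step at a time and ties resolved in favour of the uppermost row.

**THEOREM 4.2.** *Assume (4.1). Multiply $(A,b)$ and $(B,d)$ in $P_k(\sigma,\tau)$ by arbitrary powers of 2, say $\alpha$ and $\nu$, and solve (1.3) by GEPP. Then*

$$\Big|\widehat x_3-1-\frac{\omega}{2+\omega}\Big|\le5\cdot10^4\sigma^2\omega, \tag{4.2}$$

*and consequently*

$$\frac{\|\widehat x-x\|}{\|x\|}\ge\frac{u}{20\,\sigma^k}\ge\frac u{20}\Big(\frac\psi{13}\Big)^k. \tag{4.3}$$

PROOF. *Steps 1–3.* These steps involve only the last four rows of $M$. Their entries in the columns for $\lambda$ and $g$ are

$$\left[\begin{array}{ccc|c}\nu&\nu&2\nu&0\\ \nu\tau&0&-2\nu&0\\-\nu&-\nu&0&\alpha a^T\\0&\nu\sigma&0&\alpha c^T\end{array}\right],$$

and their other entries and right-hand sides are zero.

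The first of these rows is the first pivot row. Since $fl(1+\tau)=1$, the second row becomes $(0,-\nu\tau,-2\nu\mid0)$. The third becomes $(0,0,2\nu\mid\alpha a^T)$. The next pivot is $\nu\sigma$, and the second row becomes $(0,0,-2\nu\mid\alpha(\tau/\sigma)c^T)$. Either choice of third pivot then leaves the equation

$$\alpha\widetilde a^{\,T}g=0,\qquad \widetilde a=a+(\tau/\sigma)c .$$

The vector $\widetilde a$ is formed exactly. Indeed, its entries are integer multiples of $\tau/\sigma$, and the integers are less than $2\sigma^2/\tau\le1/u$.

*Steps 4–9.* Steps 4 and 5 eliminate $g$ and do not alter the constraint rows. Only the constraint rows have nonzero entries in the columns for $x_1$ and $x_2$. At step 6 the pivot row is $\nu(2,-2,0,0)$. Because $fl(1+\tau)=1$, the other two constraint rows become

$$\nu(0,1,-1,0),\qquad \nu(0,1,-1,\sigma).$$

Thus $\tau$, which survived the elimination of $B^T$, is lost from $B$. Step 7 leaves the equation $\pm\nu\sigma x_4=0$, which step 8 does not change, and so $\widehat x_4=0$. It follows that $\widehat x_3$ is the value computed by GEPP, with some resolution of ties, from

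$$\begin{bmatrix}J&\alpha a\\ \alpha\widetilde a^{\,T}&0\end{bmatrix}\begin{bmatrix}g\\x_3\end{bmatrix}=\begin{bmatrix}\alpha b\\0\end{bmatrix}. \tag{4.4}$$

By (3.1) with $t=0$ and $t'=\tau/\sigma$, the last component of the exact solution of (4.4) is $1+\omega/(2+\omega)$.

*Rounding errors in (4.4).* Put $h=\alpha\sigma$. Scaling by powers of 2 commutes with rounding. We therefore obtain the same $\widehat x_3$ by using the same pivot sequence on

$$T\begin{bmatrix}g/h\\x_3\end{bmatrix}=\begin{bmatrix}b/\sigma\\0\end{bmatrix},\qquad T=\begin{bmatrix}J&a/\sigma\\ \widetilde a^{\,T}/\sigma&0\end{bmatrix}.$$

The entries of $a/\sigma$ and $\widetilde a/\sigma$ lie strictly between $1/2$ and $2$, and the exact solution has $\infty$-norm at most 2. There are three cases.

- If $h\le1/2$, the first two pivots are the diagonal entries of $J$.
- If $h=1$, the matrix in (4.4) is $T$ itself.
- If $h\ge2$, the first pivot comes from the last row, and the second is chosen between two equally scaled rows.

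In every case the multipliers for $T$ are at most 2 in modulus. The entries in the three rows of the computed factor $\widehat U$ are thus bounded by 2, 6 and 18, and those of $|\widehat L||\widehat U|$ by 34.

For a system of order 3, the backward errors of the factorization and of the computed solution are bounded componentwise by $9u(1-9u)^{-1}|\widehat L||\widehat U|$, up to the row permutation [9, Thms. 9.3, 9.4]. Hence they satisfy $\|\Delta T\|_\infty\le1000u$.

All cofactors of $T$ are at most 4 in modulus, and $|\det T|=\widetilde a^{\,T}Ja/\sigma^2\ge2\sigma^{k-2}$. So $\|T^{-1}\|_\infty\le6\sigma^{2-k}$, and

$$\|T^{-1}\|_\infty\|\Delta T\|_\infty\le24000\,\sigma^2\omega<0.01 .$$

In particular no pivot vanishes. The error in $\widehat x_3$ is at most $2\cdot24000\,\sigma^2\omega/0.99$, which proves (4.2).

The right-hand side of (4.2) is at most $\omega/20$. Since $x_3\le1$ and $\|x\|\le1.75$, the relative error is at least $(4/9-1/20)\,\omega/1.75\ge\omega/5$. This is (4.3). □

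As an illustration, take IEEE double precision, $u=2^{-53}$, and the problem $P_3(2^{-17},2^{-55})$. Lemma 3.1 gives $\psi<2\times10^6$, $u\psi<2\times10^{-10}$ and $x_3=1$. By (4.2), however, GEPP returns

$$\widehat x_3=1.03030\ldots$$

for every choice of $\alpha$ and $\nu$.

### 4.2 Error analysis of iterative refinement.

Consider the iteration

$$\widehat f_j=fl(f-Mz_j),\qquad (M+E_j)\delta_j=\widehat f_j,\qquad z_{j+1}=fl(z_j+\delta_j), \tag{4.5}$$

in which each component of $Mz_j$ is accumulated from left to right in working precision. The matrix $E_j$ is the backward error of whatever solver supplies the correction. It may be zero.

**THEOREM 4.3.** *For every $C>0$ there is a $c_0>0$ with the following property. Assume (4.1), $\sigma\le c_0$ and $u\le c_0\sigma^3$. Apply (4.5) to $P_k(\sigma,\tau)$, with $\|E_j\|\le Cu$ and a floating point starting vector satisfying $\|f-Mz_0\|\le Cu$. Then for every $j\ge1$ the last block $\widehat x$ of $z_j$ satisfies*

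$$\widehat x_3-x_3=\frac{u}{8\sigma^k}\big(1+O(\sigma+\omega)\big),$$

*where the implied constant depends only on $C$. In particular, (4.3) holds for every $j\ge1$.*

PROOF. We have $\|r\|=O(\sigma)$ and $\|B^+\|\le1.5/\sigma$, so $\|z\|$ is bounded by an absolute constant, as is $\|M\|$. Increasing $C$ if necessary, we may suppose that $C\ge1+\|M\|(\|z\|+1)$. The norms $\|A\|_F$ and $\|B\|_F$ lie between 1 and 3.5. Theorem 2.2 and Lemma 3.1 therefore give $\|M^{-1}\|=O(\sigma^{-k})$.

Suppose that $z_j=(\widehat\lambda,\widehat g,\widehat x)$ satisfies $\|f-Mz_j\|\le Cu$. Then $z_j-z=O(\omega)$. Hence $\widehat\lambda=O(1)$, and $\widehat x_1,\widehat x_2,\widehat x_3$ all equal $1+O(\sigma+\omega)$. Rows 1, 2, 3, 7 and 6 of $Mz_j=f+O(u)$ show in turn that

$$\widehat x_1-\widehat x_3,\qquad \sigma\widehat x_4,\qquad \widehat x_1-\widehat x_2,\qquad \widehat\lambda_3,\qquad \widehat\lambda_1+\widehat\lambda_2$$

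are $O(u)$. Rows 4 and 5 then give $\widehat g=O(\sigma)$.

Now consider the evaluation of the residual. In rows 4, 5, 7 and 9 every term is $O(\sigma)$. In rows 2, 3, 6 and 8 the first two nonzero terms are exact products whose sum is $O(u)$, and any further terms are $O(\sigma)$. The rounding errors in all these rows are thus $O(u\sigma)$.

In row 1, $\tau\widehat x_2<u/2$ is less than half the spacing of the floating point numbers at $\widehat x_1$. So $fl(\widehat x_1+\tau\widehat x_2)=\widehat x_1$, and the subtraction of $\widehat x_3$ that follows is exact. Altogether

$$\widehat f_j=f-Mz_j+\tau\widehat x_2e_1+O(u\sigma).$$

It follows that $\widehat f_j=O(u)$. Since $\|M^{-1}\|\|E_j\|=O(\omega)$ is small, we get $\delta_j=O(\omega)$ and $E_j\delta_j=O(u\omega)$. Therefore

$$M(z_j+\delta_j-z)=\tau\big(e_1+O(\sigma+\omega)\big). \tag{4.6}$$

For small $c_0$ the right-hand side has norm at most $u$, and rounding $z_j+\delta_j$ changes it by at most $u(\|z\|+1)$. Hence $\|f-Mz_{j+1}\|\le Cu$. By induction, (4.6) holds for all $j\ge0$.

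By (2.1) and (4.6), the error in the $x_3$ component of $z_{j+1}$ is

$$\tau X_{31}+O\big(\omega(\sigma+\omega)\big)+O(u).$$

The vector $v=(1,1,0,-1/\sigma)^T/(1+\tau)$ satisfies $Bv=e_1$, so $Xe_1=(I-YA)v$. With $y=a+tc$ and $0\le t\le\omega\sigma^{k-1}$, this gives

$$X_{31}=\frac{y^TJc}{(1+\tau)\,\sigma\,y^TJy}=\frac{1+O(\omega)}{2\sigma^k}.$$

Since $u=4\omega\sigma^k$, the error is $(\omega/2)(1+O(\sigma+\omega))$, as claimed. For small $c_0$ this exceeds $1.75\,\omega/5$, which gives (4.3). □

The correctly rounded exact solution is an admissible starting vector for a suitable absolute $C$. Thus one step of fixed precision refinement can increase the error from at most $u$ to order $u\psi^3$, and no later step repairs the damage. With $k=2$, Theorems 4.2 and 4.3 give errors of order $u\psi^2$ for an ordinary equality constrained least squares problem.

## 5 A modified residual.

Let $S=\begin{bmatrix}B\\A\end{bmatrix}$ and $y=\begin{bmatrix}\lambda\\g\end{bmatrix}$. The residual of (1.3) requires the two products $v=S\widehat x$ and $h=S^T\widehat y$. For nonzero $\widehat x$ and $\widehat y$, given vectors $v$ and $h$ arise in this way from a single matrix exactly when $\widehat y^Tv=\widehat x^Th$. This compatibility condition is familiar from eigenvalue backward error analysis [10]. Rounding errors violate it, but it can be restored in $O(m+n)$ operations.

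**ALGORITHM 5.1 (MODIFIED RESIDUAL).** *Given $\widehat z=(\widehat y,\widehat x)$ with $\widehat y=(\widehat\lambda,\widehat g)$ and $\widehat x\neq0$, evaluate $f-M\widehat z$ as follows.*

1. Form $v=(v_1,v_2)=(B\widehat x,\ A\widehat x)$ and $h=S^T\widehat y$.
2. Replace $h$ by $h+\widehat x\,(\widehat y^Tv-\widehat x^Th)/(\widehat x^T\widehat x)$.
3. Return $(d-v_1,\ b-J\widehat g-v_2,\ -h)$.

Step 2 has no effect in exact arithmetic. The following result, unlike those of Section 4, is of first order only.

**THEOREM 5.2.** *Let $\widehat z$ be a floating point vector near $z$. Compute its residual by Algorithm 5.1 in working precision and solve the correction equation exactly. The corrected solution $x^+$ satisfies*

$$\|x^+-x\|/\|x\|\le c(m,n)\,u\psi+O\big(u(u+\|\widehat z-z\|)\big),$$

*where $c$ is a polynomial and the constant in the last term depends on the problem.*

PROOF. The estimates below respect the scalings of Section 2, so we write them under (2.2). We omit terms of order $u(u+\|\widehat z-z\|)$, and let $c$ denote polynomials in the dimensions. Step 1 produces $B\widehat x+\Delta_1$, $A\widehat x+\Delta_2$ and $S^T\widehat y+\Delta_3$, where

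$$\|\Delta_1\|,\ \|\Delta_2\|\le cu,\qquad \|\Delta_3\|\le cu(\|\lambda\|+\rho).$$

Since $S^Ty=0$, we have $h=O(u+\|\widehat z-z\|)$. The numerator in step 2 is therefore computed as

$$\lambda^T\Delta_1+g^T\Delta_2-x^T\Delta_3+\eta,\qquad |\eta|\le cu\big(\|\lambda\|\|d\|+\rho\|Ax\|\big).$$

The other rounding errors in that step are of the omitted order. Step 3 contributes an error $\Delta_4$ in the second block, with $\|\Delta_4\|\le cu(\|b\|+\rho)$. With $\Pi=I-xx^T$, the last block row of (2.1) gives

$$x^+-x=\mathcal L_B(\Delta_1x^T)+\mathcal L_A(\Delta_2x^T)+G\Pi\Delta_3+Y\Delta_4+\eta Gx .$$

The first two terms are at most $cu\psi$ by (1.4), and the fourth is at most $cu\psi$ by Lemma 2.1.

For any $w$ we have

$$\mathcal L_B(\lambda w^T)=\|\lambda\|^2Gw-(w^Tx)X\lambda,\qquad \mathcal L_A(gw^T)=\rho^2Gw-(w^Tx)Yg .$$

Taking $w$ orthogonal to $x$ gives $(\|\lambda\|+\rho)\|G\Pi\|\le\psi$, which bounds the third term. Taking $w=x$ gives

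$$\|\lambda\|\|Gx\|\le\|\mathcal L_B\|+\|X\|,\qquad \rho\|Gx\|\le\|\mathcal L_A\|+\|Y\| .$$

Now $\|d\|\le1$ and $\|Ax\|\le\min(1,\|b\|+\rho)$. Hence $|\eta|\|Gx\|\le cu(\psi+\rho\|Y\|)\le3cu\psi$. Rounding the updated vector adds at most $u\le u\psi$. □
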